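\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\p}{\partial}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Non-convergence and approximate universality of slow\\ Hebbian learning in an inhibitory LIF network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perthame, Salort and Wainrib proposed a Fokker--Planck equation for leaky integrate-and-fire (LIF) neurons whose synaptic weights follow a mean field Hebbian rule. Its use as a memory rests on the convergence of the weights under a static input. We study the inhibitory case with constant learning strength. We first prove that it has a unique global variational solution, shocks included, when the initial weights fill a bounded interval and the voltage profiles are regular, with positive firing rates.

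We then show that learning need not converge. Given a continuous map of a ball of $\R^d$ into its interior, an accuracy and a ratio $\Lambda>1$, we construct a smooth, bounded, time-independent input with the following property. For slow enough learning and an open set of data, the activity and the weights switch forever between two levels whose ratio is close to $\Lambda$, and the durations of the phases iterate the given map, up to the given accuracy at each step. Thus one input can sustain arbitrarily many rhythms, or chaos. The inputs are specially designed and keep the firing rates low.
\end{abstract}

\section{Introduction}

Hebbian plasticity closes a loop: the weights shape the activity, and the activity moves the weights. In \cite{PSW}, Perthame, Salort and Wainrib put this loop into the macroscopic description of noisy LIF networks. Each subpopulation receives the total activity $\bar N$ through a weight $w$, and this weight is driven by the product of $\bar N$ and of the activity $N(w)$ of the subpopulation.

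They also describe how such a network recognizes a signal. A static input $I(w)$ is presented until the weight distribution reaches an equilibrium, and this equilibrium is then used to test new inputs. The convergence of the first phase is supported in \cite{PSW} by simulations, and that article ends by asking how many attractors, and how complicated ones, the weights can store. This leaves three questions.
\begin{enumerate}
\item The velocity in $w$ depends on a boundary derivative of the unknown at the same $w$, so shocks are expected. Does the equation define a dynamics?
\item Under a static input, does inhibitory learning always converge, at least when it is slow?
\item If not, which behaviors are possible?
\end{enumerate}

We answer yes to the first question, within a class of variational solutions, and no to the second. For the third, we prove that every continuous map of a ball into its interior, in any dimension, governs the timing of the oscillations for a suitable input, up to an arbitrarily small error per iteration. This holds for all times, for the full Fokker--Planck equation with small learning speed, and on an open set of data. The oscillations change the weights by any prescribed factor. The noise, the two potentials, the response function and the learning rule are fixed in advance, and the map is encoded in the input alone.

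The later work on this model that we know of is numerical \cite{HHZ,ZWZ}; see also the survey \cite[Section 1.11.5]{CR}. Without learning, the homogeneous inhibitory equation is globally well posed \cite{CGGS} and, for smooth compactly supported data, relaxes to equilibrium at every coupling strength \cite{Bh}. Its oscillations are classically attributed to transmission delays \cite{BH}, and there is no such delay here. For an elapsed time model with learning, convergence is known under weak connectivity \cite{TS}.

Our main theorem is a realization result in the tradition of Fiedler and Pol\'a\v cik \cite{FP}, Pol\'a\v cik \cite{Po} and Vakulenko \cite{Va}. Those works treat semilinear parabolic equations by invariant manifolds and obtain smooth realizations. Our equation is quasilinear and hyperbolic in $w$, we use comparison arguments, and our approximation is only uniform. Chaos in a Burgers equation with nonlocal forcing was observed in \cite{KFR}. We also borrow two ideas from neural computation: coding the values of a sigmoidal network by event times \cite{Ma}, and unfolding a network in time along a delayed feedback \cite{St}. In \cite{St} the feedback is modulated from outside, whereas our system is autonomous.

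Section~\ref{sec:model} presents the model in a mass variable, and Section~\ref{sec:exist} solves the Cauchy problem. The main theorem and its consequences are in Section~\ref{sec:main}. Its proof has three parts. In Section~\ref{sec:low}, we show that at low activity the input prescribes the firing rate as an arbitrary function of the weight. In Section~\ref{sec:reduction}, we choose this function so that the network obeys a scalar relay equation. In Section~\ref{sec:relay}, we design a relay equation which iterates the given map.

\section{Mathematical model}\label{sec:model}

\subsection{Inhibitory network with a Hebbian rule}

We take $w\le 0$ and learning strength $-1$, as in \cite[Sections 7--8]{PSW}, and we measure time on the scale of learning. For $v<V_F$, the probability density $p(v,w,t)$ solves
\begin{equation}\label{eq:model}
\begin{gathered}
\p_t p+\p_w\big[(-\bar N N-w)p\big]=\frac1\e\Big(a\,\p_v^2p-\p_v\big[(-v+I(w)+w\sigma(\bar N))p\big]+N\delta_{V_R}\Big),\\
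p(V_F,w,t)=0,\qquad N(w,t)=-a\,\p_vp(V_F,w,t),\qquad \bar N(t)=\int N(w,t)\,dw .
\end{gathered}
\end{equation}
Throughout, $a>0$, $V_R<V_F$ and the locally Lipschitz function $\sigma:\R^+\to\R^+$ are fixed. This covers $\sigma(N)=N$ and the saturating responses of \cite{PSW}. Inputs are bounded and Lipschitz. The weight distribution is $H=\int p\,dv$.

\subsection{Mass variable and notion of solution}

The velocity in $w$ does not depend on $v$. It is therefore natural to use a Lagrangian variable, as in gas dynamics \cite{Wa}. Let $X(t,m)$, $0\le m\le1$, be the quantile of order $m$ of $|w|$ under $H(\cdot,t)$. Let $q=p/H$ and $r=N/H$ be the voltage law and the firing rate per neuron at $w=-X(t,m)$. Then $H=1/\p_mX$, and \eqref{eq:model} formally splits into two parts.

First, for each $m$ and in the fast time $t/\e$, the pair $(q,r)$ solves
\begin{equation}\label{eq:neuron}
\p_tq+\p_v[(\mu-v)q]-a\,\p_v^2q=r\delta_{V_R},\qquad q(V_F)=0,\qquad r=-a\,\p_vq(V_F),
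\end{equation}
with the current
\begin{equation}\label{eq:current}
\mu=I(-X)-X\sigma(\bar N),\qquad \bar N=\int_0^1r\,dm .
\end{equation}
Second, $(\p_tX+X)\,\p_mX=g$, where $g=\bar Nr$. After multiplication of $X$ by $e^t$, this is the Hamilton--Jacobi equation of the longest chain problem \cite{DZ,CEH}. Its variational solution is
\begin{equation}\label{eq:var}
X(t,m)=\sup_\gamma\Big\{e^{-t}X^0(\gamma(0))+2\int_0^te^{t'-t}\sqrt{g(t',\gamma(t'))\,\dot\gamma(t')}\,dt'\Big\},
\end{equation}
where $\gamma:[0,t]\to[0,1]$ is absolutely continuous and nondecreasing, with $\gamma(t)=m$.

Let $\mathcal E$ be the space of integrable Lipschitz functions on $(-\infty,V_F]$ which are $C^1$ on $[V_R,V_F]$ and vanish at $V_F$, with norm $\|q\|=\|q\|_{L^1}+\|q'\|_{L^\infty}$. Let $\mathcal E_+$ consist of the probability densities in $\mathcal E$ with $q'(V_F)<0$. The stationary solution of \eqref{eq:neuron} for a constant current,
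$$Q_\mu(v)=c_\mu\, e^{-(v-\mu)^2/2a}\int_{\max(v,V_R)}^{V_F}e^{(v'-\mu)^2/2a}\,dv',$$
belongs to $\mathcal E_+$ and depends smoothly on $\mu$.

A \emph{datum} is a pair $P=(X^0,q^0)$, where $X^0\ge0$ is continuous and nondecreasing on $[0,1]$ and $q^0\in C([0,1];\mathcal E_+)$. Data carry the uniform distance. A datum is \emph{regular} if it is $C^1$ on $(0,1]$, with $\p_mX^0>0$ and $m(\p_mX^0+\|\p_mq^0\|)$ bounded. A \emph{solution} is a triple $(X,q,r)$, with $r$ continuous and positive, which satisfies \eqref{eq:neuron}--\eqref{eq:var} with $g=\bar Nr$.

Formula \eqref{eq:var} contains the entropy condition. Indeed, Lemma~\ref{lem:HJ}(c) below excludes concave corners of $X$, so that $H$ can only jump downwards as $|w|$ increases. This is the type of jump that noise selects in \cite[Section 7]{PSW}.

\section{Solutions of the nonlinear problem with learning}\label{sec:exist}

\begin{theorem}[Global well-posedness]\label{th:exist}
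For every bounded Lipschitz input, every $\e>0$ and every datum, there is a unique solution, defined for all $t\ge0$. The functions $X$ and $r$ depend continuously on the datum, uniformly on bounded time intervals.

If the datum is regular, then $p(v,-X(t,m),t)=q(t,m,v)/\p_mX(t,m)$, extended by zero, is a probability density which solves \eqref{eq:model} in the sense of distributions.
\end{theorem}

The proof is a fixed point argument on $r$. No derivative is lost, because both parts of the system are stable in the uniform norm.

\subsection{Main properties of one subpopulation}

\begin{lemma}\label{lem:neuron}
Let $q^0\in\mathcal E_+$ and let $\mu$ be bounded and piecewise continuous on $[0,T]$. Then \eqref{eq:neuron} has a unique solution with continuous rate. It is a probability density, and $0<r\le C$, where $C$ depends only on $T$, on $\|q^0\|$ and on an upper bound for $\mu$. For two solutions,
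\begin{equation}\label{eq:lipr}
|r_1-r_2|(t)\le C\Big(\|q^0_1-q^0_2\|+\int_0^t\frac{|\mu_1-\mu_2|(t')}{\sqrt{t-t'}}\,dt'\Big),
\end{equation}
where $C$ depends on $T$ and on bounds for $\|q_i^0\|$ and $|\mu_i|$.
\end{lemma}

\begin{proof}
We follow the integral equation method of \cite{CGGS}, with a free parameter as in \cite{BNR}. For $\tau=t-t'>0$, let $\Gamma(t,v;t',v')$ be the Gaussian density in $v$ with variance $\Sigma$ and mean $V_F-D$, where
$$\Sigma=a(1-e^{-2\tau}),\qquad D=(V_F-v')e^{-\tau}+\int_{t'}^te^{t''-t}\big(V_F-\mu(t'')\big)dt''.$$
Extended by zero, $q$ solves the equation on $\R$ with source $r(\delta_{V_R}-\delta_{V_F})$. Hence
\begin{equation}\label{eq:duhamel}
q(t,v)=\int\Gamma(t,v;0,v')q^0(v')dv'+\int_0^t\big[\Gamma(t,v;t',V_R)-\Gamma(t,v;t',V_F)\big]r(t')dt'.
\end{equation}
By the jump relation for single layer potentials, differentiating under the integrals at $v=V_F$ gives the average $-r/2a$ of the two one-sided derivatives. Since also $q(t,V_F)=0$, we have for every constant $b$
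\begin{equation}\label{eq:volterra}
\begin{gathered}
r(t)=\int G(t;0,v')q^0(v')dv'+\int_0^t\big[G(t;t',V_R)-G(t;t',V_F)\big]r(t')dt',\\
G=\Big(\frac{2aD}{\Sigma}-b\Big)\frac{e^{-D^2/2\Sigma}}{\sqrt{2\pi\Sigma}} .
\end{gathered}
\end{equation}
In this proof we take $b=0$. The first term equals $-2ae^t\int\Gamma(t,V_F;0,v')(q^0)'(v')dv'$. It is continuous, is bounded by $2ae^{2t}\|q^0\|$, and tends to $-a(q^0)'(V_F)$ as $t\to0$. The kernel is $O(\tau^{-1/2})$, because $D=O(\tau)$ for $v'=V_F$, while $D$ stays away from zero for $v'=V_R$ and small $\tau$. So \eqref{eq:volterra} has a unique continuous solution.

The function \eqref{eq:duhamel} built from this solution has zero right derivative at $V_F$. It solves a homogeneous Neumann problem on $v>V_F$, so it vanishes there. Hence it solves \eqref{eq:neuron} and has mass one. As long as $r\ge0$, the maximum principle gives $q>0$ for $v<V_F$, $t>0$, and Hopf's lemma excludes a first zero of $r$.

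An upper bound for $\mu$ gives $D\ge(V_F-v')e^{-\tau}-C\tau$. Therefore $G(t;t',V_R)\le C$ and $-G(t;t',V_F)\le C\tau^{-1/2}$. As $r>0$, the singular Gronwall lemma bounds $r$.

Finally, a change of current changes $D$ by at most $\int_{t'}^t|\mu_1-\mu_2|$, and $|\p_DG|\le C\tau^{-3/2}$. It changes the first term of \eqref{eq:volterra} by at most $Ct^{-1/2}\int_0^t|\mu_1-\mu_2|$. Fubini's theorem and the same Gronwall lemma give \eqref{eq:lipr}.
\end{proof}

\subsection{Main properties of the weights}

\begin{lemma}\label{lem:HJ}
Let $g>0$ be continuous on $[0,T]\times[0,1]$, and define $X$ by \eqref{eq:var}.
\begin{itemize}
\item[(a)] $X$ is continuous, nondecreasing in $m$, and positive for $t,m>0$. We have $X(t,0)=e^{-t}X^0(0)$, $X\le\max X^0+2\sqrt{\max g}$, and
$$|X(t+h,m)-X(t,m)|\le h\max X+2\sqrt{h\max g}.$$
\item[(b)] For two sets of data,
$$\|X_1(t)-X_2(t)\|_\infty\le\|X^0_1-X^0_2\|_\infty+2\Big(\int_0^t\|\sqrt{g_1(t')}-\sqrt{g_2(t')}\|_\infty^2\,dt'\Big)^{1/2}.$$
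\item[(c)] Let $t_0>0$, $0<m_0\le1$, and let $\bar X$ be differentiable at $(t_0,m_0)$, with $\bar X=X$ and $\p_m\bar X>0$ there. If $X\le\bar X$ at the nearby points with $t\le t_0$, $m\le m_0$, then $(\p_t\bar X+\bar X)\p_m\bar X\le g$ at $(t_0,m_0)$. If $X\ge\bar X$ at these points, the reverse inequality holds.
\end{itemize}
\end{lemma}

\begin{proof}
Set $Z=e^tX$ and $\hat g=e^{2t}g$. By the Cauchy--Schwarz inequality, a path which advances by $l$ during a time $h$ collects at most $2\sqrt{hl\max\hat g}$. We may thus raise the endpoint of a path during its last instants at an arbitrarily small cost, and $Z$ is nondecreasing in $m$. It is also nondecreasing in $t$. The bounds in (a) and (b) follow from the same inequality and from cutting paths at an intermediate time. For $0\le\vartheta\le1$,
\begin{equation}\label{eq:dilation}
X(t,\vartheta m)\ \text{ is given by \eqref{eq:var} with }\ X^0(\vartheta m)\ \text{ and }\ \vartheta g(t,\vartheta m).
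\end{equation}
Together with (b), this gives continuity in $m$.

For (c), put $\bar Z=e^t\bar X$. If $Z\ge\bar Z$, we use a straight path of slope $c$ on $[t_0-h,t_0]$ and let $h\to0$. This gives $\p_t\bar Z\ge2\sqrt{\hat gc}-c\,\p_m\bar Z$, and we take $c=\hat g/(\p_m\bar Z)^2$. If $Z\le\bar Z$, then for each small $h$ there is $l\in[0,m_0]$ with
$$Z(t_0,m_0)\le Z(t_0-h,m_0-l)+2\sqrt{hl\max\hat g},$$
the maximum being over $[t_0-h,t_0]\times[m_0-l,m_0]$. Monotonicity and $\p_m\bar Z>0$ give $Z(t_0-h,m_0-l)\le Z(t_0,m_0)-cl$ for some $c>0$, so $l=O(h)$. Hence
$$h\,\p_t\bar Z\le2\sqrt{hl\hat g}-l\,\p_m\bar Z+o(h)\le h\hat g/\p_m\bar Z+o(h),$$
which is the claim.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:exist}}

Suppose that a solution is known on $[0,t_0]$. For $t_0=0$, this only means $r(0,m)=-a\p_vq^0(m,V_F)$. Consider the continuous extensions of $r$ to $[t_0,t_0+h]$ which stay within $\frac12\min r(t_0,\cdot)$ of $r(t_0,m)$. Each defines in turn $\bar N$, $X$, $\mu$ and a new rate $\tilde r$.

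By Lemma~\ref{lem:HJ}, $\mu$ is bounded and is a Lipschitz function of $r$ for the uniform norm. By \eqref{eq:lipr}, the map $r\mapsto\tilde r$ has Lipschitz constant $O(\sqrt h)$. Also, $\tilde r$ is within $O(\sqrt h)$ of the continuous rate obtained by freezing $\mu$ at time $t_0$. For small $h$, the map is therefore a contraction of our set into itself. This gives local existence and uniqueness.

Since $\mu\le\|I\|_\infty$, Lemma~\ref{lem:neuron} bounds $r$ on any finite interval of existence $[0,t^*)$. Hence $X$ and $\mu$ are bounded there. By \eqref{eq:lipr}, the rates obtained by freezing $\mu$ at $t_0$ converge uniformly on $[0,t^*]$ as $t_0\to t^*$. So $r$, $X$ and $\mu$ extend continuously to $t^*$, we have $r(t^*,\cdot)>0$ by Lemma~\ref{lem:neuron}, and the solution continues. Continuous dependence follows from \eqref{eq:lipr}, Lemma~\ref{lem:HJ}(b) and Gronwall's lemma.

Now let the datum be regular, and fix $T$. For $\frac12\le\vartheta\le1$, let $\Delta(t)$ be the supremum of $|X(t',\vartheta m)-X(t',m)|$ over $t'\le t$ and $m$. By \eqref{eq:lipr},
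$$|r(t,\vartheta m)-r(t,m)|\le C(1-\vartheta+\Delta(t)).$$
Then \eqref{eq:dilation} and Lemma~\ref{lem:HJ}(b) give $\Delta(t)^2\le C(1-\vartheta)^2+C\int_0^t\Delta^2$. Thus $X$ and $g$ are locally Lipschitz in $m>0$, uniformly for $t\le T$.

Next we bound $\p_mZ$ from below, where $Z=e^tX$. Fix $m_1>0$. Since $Z(t,0)=X^0(0)<X^0(m_1)\le Z(t,m_1)$, there is $m_0\in(0,m_1)$ with $\min_{t\le T}[Z(t,m_1)-Z(t,m_0)]>0$. Let $k\ge1$ be a Lipschitz constant of $\log g$ in $m\in[m_0,1]$, and set
$$\psi(m)=m-h\big(e^{k(m-m_0)}-1\big)_+ .$$
For small $h$ and $m>m_0$,
$$\psi'(m)\,g(t,\psi(m))\le e^{-hk}g(t,m),\qquad X^0(\psi(m))-X^0(m_0)\le(1-ch)\big(X^0(m)-X^0(m_0)\big).$$
Every path ending at $\psi(m)$ is $\psi\circ\gamma$ for a path $\gamma$ ending at $m$. Write the value of $\gamma$ in the formula for $Z$ as $Z_1+Z_2$. Here $Z_1$ is the value collected before $\gamma$ leaves $[0,m_0]$, or $Z_1=X^0(m_0)$ if $\gamma(0)>m_0$. Then $Z_1\le Z(t,m_0)$, and the value of $\psi\circ\gamma$ is at most $Z_1+(1-ch)Z_2$, after decreasing $c$. Therefore
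$$Z(t,\psi(m))\le(1-ch)Z(t,m)+ch\,Z(t,m_0).$$
It follows that $\p_mZ\ge c'>0$ on $[m_1,1]$. For $m\ge2m_1$ we deduce
$$0\le Z(t+h,m)-Z(t,m)\le\sup_{l\geq 0}\big(C\sqrt{hl}-c''l\big)\le Ch.$$

So $X$ is locally Lipschitz for $m>0$, and locally bi-Lipschitz in $m$. The density $p$ is well defined, $N(-X,t)=r/\p_mX$ and $\int N\,dw=\bar N$. Lemma~\ref{lem:HJ}(c), with $\bar X=X$, gives $\p_tX=\bar NN(-X,t)-X$ almost everywhere. This function is integrable, because $Z$ is monotone in $t$. Differentiating $\iint\varphi(v,-X)\,q\,dv\,dm$ in time, for a test function $\varphi$, gives the weak form of \eqref{eq:model}. \qed

\section{Dynamics induced by a static input}\label{sec:main}

Let $\B$ be the closed unit ball of $\R^d$.

\begin{theorem}[Approximate universality of slow learning]\label{th:main}
Let $f$ be a continuous map from $\B$ into its interior, let $\Lambda>1$ and let $0<\delta<\frac12$. There are a smooth bounded input $I$, a continuous family of regular data $(P_z)_{z\in\B}$, an even integer $L>d+1$ and positive numbers $\e_0,\iota,N_*,T_k,c_k$ $(1\le k\le d)$ with the following property.

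Let $0<\e\le\e_0$, let $z\in\B$, and let $P$ be a datum at distance less than $\iota$ from $P_z$. Then there are times $0<t_1<t_2<\dots\to\infty$, continuous in $(z,P)$, such that the solution satisfies:
\begin{itemize}
\item[(i)] On $[t_j,t_{j+1}]$, apart from a fraction $\delta$ of its length at each end, $\bar N$ is within $\delta N_*$ of $\Lambda N_*$ if $j$ is even, and of $N_*$ if $j$ is odd.
\item[(ii)] For all $t\ge0$ and all $m$, $\;|X(t,m)-\sqrt2\,\bar N(t)\,m|\le\delta N_*$.
\item[(iii)] The points $z_0=z$ and
$$z_n=\Big(c_k\,(t_{nL-k}-t_{nL-k-1}-T_k)\Big)_{1\le k\le d},\qquad n\ge1,$$
belong to $\B$, and $|z_{n+1}-f(z_n)|\le\delta$ for all $n\ge0$.
\end{itemize}
\end{theorem}

By (ii), $H(\cdot,t)$ is close to the uniform law on $[-\sqrt2\bar N(t),0]$. If $\delta$ is small compared with $\Lambda-1$, then (i) shows that $H(\cdot,t)$ has no limit, even a weak one. By (iii), the rhythm of these oscillations carries the dynamics of $f$. The errors in (iii) can accumulate for a general map. In the next two cases they do not.

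\begin{corollary}[Arbitrarily many rhythms]
Take finitely many periodic sequences in the interior of $\B$, such that the points met in one period of each of them are all distinct, and let $\delta>0$. There is one input for which each sequence has a nonempty open set of data whose solutions, for all small $\e$, keep $z_n$ within $\delta$ of that sequence for all $n$.
\end{corollary}

\begin{proof}
Choose disjoint balls of radius $2\delta'$, with $\delta'\le\delta$, around the points. Choose $f$ equal, on each concentric ball of radius $\delta'$, to the next point of the sequence. Apply Theorem~\ref{th:main} with accuracy $\delta'$.
\end{proof}

\begin{corollary}[Chaos]
Let $k\ge2$ be an integer, let $\delta>0$, and identify $\R^2$ with $\mathbb C$. There are an input and an open set of data with the following property, for all small $\e$. Each solution from this set has an angle $\vartheta$ such that $|z_n-\frac12e^{ik^n\vartheta}|\le\delta$ for all $n$, and every angle occurs.
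\end{corollary}

\begin{proof}
Take $f(z)=\frac12(z/|z|)^k\min(1,4|z|)$ and accuracy $\delta'=\min(\delta/3,1/8)$. Consider the data within $\iota$ of some $P_z$ with $z=\frac12e^{i\phi_0}$. By (iii), $\big||z_n|-\frac12\big|\le\delta'$, and the $z_n$ have arguments with $|\phi_{n+1}-k\phi_n|\le3\delta'$. So $k^{-n}\phi_n$ converges uniformly to a limit $\vartheta$, and $|\phi_n-k^n\vartheta|\le3\delta'$. Along the data $P_z$, $\vartheta$ is a continuous function of $\phi_0\in\R$ with $|\vartheta-\phi_0|\le3\delta'$. Hence it takes every value.
\end{proof}

The mechanism behind Theorem~\ref{th:main} is the following. When the rate of a neuron is $\sqrt2|w|$, the uniform law on $[-\sqrt2\bar N,0]$ is stationary for every $\bar N$. We give this rate to almost all neurons, so that a very small extra activity moves the network far along this line of equilibria. The extra activity comes from a small group of neurons with very small weights. Disturbances of their distribution travel in the variable $\log|w|$. This group thus acts as a delay line, and the input sets its kernel.

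\section{Firing rates at low activity}\label{sec:low}

We first prove a form of Kramers' law which is uniform in time. In the lemma, $t$ is the fast time.

\begin{lemma}\label{lem:kramers}
Fix $\bar u>0$. For large $b$, set $\lambda=b(2\pi a)^{-1/2}e^{-b^2/2a}$. Let $\mu=V_F-b+\frac ab u$, where $|u|\le\bar u$ and $u$ is constant for $t<0$ and continuous for $t\ge0$. There is $\iota(b)>0$ such that, if $\|q^0-Q_{\mu(0^-)}\|\le\iota(b)$, then
$$\Big|\frac{r(t)}\lambda-\exp\int_0^\infty e^{-\tau}u(t-\tau)\,d\tau\Big|\le\frac{C(\bar u)}{b^2},\qquad t\ge0 .$$
\end{lemma}

\begin{proof}
We use \eqref{eq:volterra} with this value of $b$. Here $D=(V_F-v')e^{-\tau}+(1-e^{-\tau})(b+O(1/b))$. For $v'=V_F$, this gives $2aD/\Sigma-b=b\tanh(\tau/2)+O(1/b)$. Hence, for $\tau\le1$,
$$|G(t;t',V_F)|\le C\big(b\tau+b^{-1}\big)\tau^{-1/2}e^{-cb^2\tau},\qquad |G(t;t',V_R)|\le Cb\,\tau^{-3/2}e^{-c(1/\tau+b^2\tau)}.$$
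For $\tau\ge1$, the mean value theorem in $v'$ bounds the difference of the two kernels by $Cb^2e^{-cb^2}e^{-\tau}$. So the integral operator in \eqref{eq:volterra} has norm $O(b^{-2})$ on $L^\infty$, whatever the length of the time interval.

If $q^0=Q_{\mu(0^-)}$, the solution extends to $t<0$ as a stationary one. We write \eqref{eq:volterra} from an initial time which tends to $-\infty$. Its first term tends to the value of $G$ at $\Sigma=a$ and $D=b-\frac ab\tilde u$, where $\tilde u=\int_0^\infty e^{-\tau}u(t-\tau)d\tau$. This value is $\lambda e^{\tilde u}(1+O(b^{-2}))$. Therefore $r\le C\lambda$, and the estimate follows.

In general, by linearity, we must add the solution with first term $\int G(t;0,v')(q^0-Q_{\mu(0^-)})dv'$. This term is bounded by $C(b)\iota(b)$, uniformly in time: use the Lipschitz norm for $t\le1$ and the $L^1$ norm for $t\ge1$. It remains to take $\iota(b)$ small.
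\end{proof}

\begin{proposition}[Prescribing the rate]\label{pr:rate}
Let $\rho:[0,\infty)\to(0,\infty)$ be continuous, and constant on $[\bar x,\infty)$. Let $0<e_0<1$. There are $\lambda,\e_0,\iota>0$, a smooth bounded input $I$ and a smooth function $J$ with the following property. If $\e\le\e_0$, $X^0\le\lambda\bar x$ and $\|q^0(m)-Q_{J(X^0(m))}\|\le\iota$ for all $m$, then
\begin{equation}\label{eq:rate}
\Big|\frac{r(t,m)}{\lambda\,\rho(X(t,m)/\lambda)}-1\Big|\le e_0\qquad\text{for all }t\ge0,\ 0\le m\le1 .
\end{equation}
\end{proposition}

\begin{proof}
By uniform approximation, and after decreasing $e_0$, we may assume that $\rho$ is smooth and eventually constant. Take $b$ large and $\lambda$ as above. Set
$$J(x)=V_F-b+\frac ab\log\rho(x/\lambda),\qquad I(-x)=J(x)+\sigma(0)x\quad(0\le x\le1),$$
and extend $I$ smoothly so that it is constant near $-\infty$. While $X\le1$, the current \eqref{eq:current} corresponds to
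$$u=\log\rho(X/\lambda)-\frac baX\big(\sigma(\bar N)-\sigma(0)\big).$$
For $t<0$ we put $u=\log\rho(X^0/\lambda)$. Let $\bar u=\|\log\rho\|_\infty+1$.

At $t=0$ we have $r\le C\lambda$, by Lemma~\ref{lem:kramers} for a constant current. As long as $|u|\le\bar u$ for all $m$, Lemmas~\ref{lem:kramers} and \ref{lem:HJ}(a) give $r,\bar N,X\le C\lambda$. The second term of $u$ is then $O(b\lambda^2)$. For large $b$, the bound $|u|<\bar u$ therefore holds at all times.

Lemma~\ref{lem:HJ}(a) now gives $|X(t+h,m)-X(t,m)|\le C\lambda\sqrt h$, with $C$ independent of $b$ and $\e$. Hence, in the time of learning,
$$\int_0^\infty e^{-\tau}u(t-\e\tau,m)\,d\tau=\log\rho(X(t,m)/\lambda)+O(\sqrt\e+b\lambda^2).$$
Lemma~\ref{lem:kramers} gives \eqref{eq:rate} for $b$ large and $\e_0$ small.
\end{proof}

Formula \eqref{eq:var} is unchanged when $X$, $r$ and $\bar N$ are all divided by $\lambda$. \emph{From now on, these three quantities are measured in the unit $\lambda$.}

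\section{Reduction of learning to a relay equation}\label{sec:reduction}

Choose $\eta\in(0,\frac12)$ so that the two levels
$$N_+=\frac{1-\eta}{1-2\eta}>1,\qquad N_-=\frac{1+\eta}{1+2\eta}\in\big(\tfrac34,1\big)$$
have ratio $\Lambda$. The increasing function $N\mapsto\frac{N-1}{\eta(2N-1)}$ takes the values $\pm1$ at $N_\pm$. We shall reduce the network to the equation
\begin{equation}\label{eq:relay}
Y'=\sign U,\qquad U=\kappa*Y,\qquad\text{where }\ \kappa\in C_c^\infty(0,2),\quad\int\kappa=-1 .
\end{equation}
Fix $\bar Y>1$. A \emph{past} is a $1$-Lipschitz function $Y^0$ on $(-\infty,0]$ with $|Y^0|\le\bar Y-1$. Pasts carry the topology of locally uniform convergence. An \emph{$\om$-solution} is a $2$-Lipschitz extension $Y$ of a past, defined until $|Y|$ reaches $\bar Y$ (forever if it does not), such that
$$|Y'(\tau)-\sign U(\tau)|\le\om\qquad\text{whenever }\tau\ge\om\text{ and }|U(\tau)|\ge\om .$$

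\begin{proposition}[Relay dynamics]\label{pr:reduction}
Let $\kappa$ be as in \eqref{eq:relay} and let $0<\om<1$. There are a smooth bounded input, positive numbers $\lambda,\al,\e_0,\iota$, and a continuous map $Y^0\mapsto P(Y^0)$ from pasts to regular data, with the following property. Let $\e\le\e_0$ and let $P$ be within $\iota$ of $P(Y^0)$. In the time
$$\tau=\al^3\int_0^t(2\bar N-1)\,dt',$$
there is an $\om$-solution $Y$ with past $Y^0$, continuous in $(Y^0,P)$, such that, as long as $Y$ is defined,
\begin{itemize}
\item[(a)] $\frac23\le\bar N\le N_++1$ and $|X-\sqrt2\bar Nm|\le\om$;
\item[(b)] $|\bar N-N_\pm|\le\om$ whenever $\tau\ge\om$ and $\pm U\ge\om$.
\end{itemize}
\end{proposition}

\begin{proof}
The small parameter is $\al$. Constants may depend on $\Lambda,\kappa,\bar Y,\om$, but not on $\al$, on time or on the data. Choose $\om_1\le\min(\om/2,1/24)$ so small that $\frac{N-1}{\eta(2N-1)}$ is within $\om/2$ of $\pm1$ when $|N-N_\pm|\le2\om_1$. Put $\bar U=\bar Y\|\kappa\|_{L^1}$. Let $\Theta$ be smooth and nondecreasing, zero on $[N_-,N_+]$, and of absolute value $\bar U+1$ at distance at least $\om_1/2$ from this interval.

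\medskip\noindent\emph{Step 1. The rate function.}
We write $x=\sqrt2e^s$ and $X=\sqrt2e^S$, and regard functions of $x$ as functions of $s$. Let $s_0=\frac12\log\al$ and $\bar s=\log(N_++3)$. For $s\le\bar s$ we take
$$\rho=\frac{2e^{2s}}{\beta(s)},\qquad\beta=\beta_1+\beta_2,$$
and we extend $\rho$ by a constant.

The term $\beta_1$ describes the delay line. Let $A(\tau)=-\int_0^\tau\kappa$, so that $A=0$ for $\tau\le0$ and $A=1$ for $\tau\ge2$. Set
$$\xi=\al^3(s-s_0),\qquad\beta_1=\al^7\exp\Big(-\al\int_0^{-\xi}A\Big).$$
Then $\p_\xi\log\beta_1=\al A(-\xi)$, $\beta_1=\al^7$ for $s\ge s_0$, and $\int_{-\infty}^{\bar s}\beta_1\,ds=O(\al^3)$.

The term $\beta_2=B'$ describes the bulk. Fix $\chi\in C_c^\infty(0,\infty)$, equal to $1$ near $[\frac23,N_++1]$, and put
$$\Pi(y)=y^2+\chi(y)\big(\al(1-y)-\al^2y\,\Theta(y)\big).$$
For $s\ge s_1:=s_0+2\al^2$, define $B>0$ by $\Pi(B)=e^{2s}$. Then $B=e^s$ near $s_1$, and $e^{-s}B=1+O(\al)$ in $C^2$. For $s\le s_0$, let $B=0$. On the layer $[s_0,s_1]$, let $\beta_2$ be continuous and affine on each half, with end values $0$ and $e^{s_1}$, and with integral $e^{s_1}$. It increases on the first half and decreases on the second. Thus $B$ is $C^1$, and
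\begin{equation}\label{eq:beta}
0\le B\le\beta_2\ \text{ on }[s_0,s_1],\qquad|\beta_2-B|\le C\al\beta_2\ \text{ on }[s_1,\bar s].
\end{equation}
On the first half of the layer, $1/\beta$ decreases. Beyond it, $\rho$ and its total variation are bounded by a constant. Therefore
\begin{equation}\label{eq:TV}
\int_{[s,\bar s]}|d\rho|\le C(1+\rho(s))\qquad(s\ge s_0).
\end{equation}

The function $\rho$ vanishes at $x=0$, so we truncate it. Choose $e_0>0$ with $e_0(1+\int|d\rho|)\le\al^3$. Let $\hat\rho=\max(\rho,\rho_0)$, where $\rho_0\in(0,1)$ is so small that $\hat\rho\ne\rho$ only where $2\int_{-\infty}^s\beta<e_0$. The input, $\lambda$ and $\e_0$ are those of Proposition~\ref{pr:rate} for $\hat\rho$, $e_0$ and $\bar x=\sqrt2e^{\bar s}$.

\medskip\noindent\emph{Step 2. An approximate distribution function.}
Put $T=\al^3t$. From the true activity $\bar N$, define $y$ and $Y$ by
\begin{equation}\label{eq:yY}
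\frac{dy}{dt}=\bar N-y,\qquad\eta\frac{dY}{dT}=W_0(\bar NW_0-1),\qquad W_0=1-\al\eta Y,
\end{equation}
with $y(0)=1$ and $Y(0)=Y^0(0)$. We work on the maximal interval on which $|Y|\le\bar Y$ and
\begin{equation}\label{eq:boot}
\dist(y,[N_-,N_+])\le\om_1,\qquad|\bar N-y|\le(2\bar U+3)\al^2,\qquad S\le\bar s .
\end{equation}
We shall see that these three inequalities are strict at $t=0$ and remain strict. On this interval, $\frac23\le\bar N\le N_++1$ and $d\tau=(2\bar N-1)dT$. We regard $Y$ as a function of $\tau$, equal to $Y^0$ for $\tau\le0$. Then
\begin{equation}\label{eq:Yprime}
Y'=\frac{\bar N-1}{\eta(2\bar N-1)}+O(\al).
\end{equation}

The function
$$V(\tau,\xi)=A(-\xi)Y(\tau)+\int_0^\infty A'(\tau'-\xi)\,Y(\tau-\tau')\,d\tau'$$
is bounded, together with $\p_\xi V$. It satisfies $\p_\tau V+\p_\xi V=A(-\xi)Y'$. It equals $Y$ for $\xi\le-2$, and $-U$ for $\xi=0$. For $\xi\le1$, let $W$ solve
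\begin{equation}\label{eq:W}
\p_TW+(2\bar NW-1)\p_\xi W=-\al A(-\xi)\,W(\bar NW-1),\qquad W(0,\xi)=1-\al\eta V(0,\xi).
\end{equation}
We claim that $W$ is $C^1$ on our time interval, with
\begin{equation}\label{eq:West}
W=1-\al\eta V+O(\al^2),\qquad\p_\xi W=O(\al).
\end{equation}
Indeed, $W=W_0$ for $\xi\le-2$. While $W$ is close to $1$, the characteristics have speed at least $\frac14$, so each spends a time at most $12$ in $[-2,1]$. During this passage $W$ changes by $O(\al)$, and hence $W=1+O(\al)$. The derivative $W_\xi$ starts at size $O(\al)$ and obeys
$$\frac{d}{dT}W_\xi=-2\bar NW_\xi^2+O(\al)(1+|W_\xi|).$$
So it stays $O(\al)$, and the characteristics do not cross. Finally, $W-1+\al\eta V$ vanishes for $T=0$ and for $\xi\le-2$. Its derivative along characteristics is $O(\al^2)$, by \eqref{eq:Yprime}. This proves \eqref{eq:West}.

Our approximation of the mass below $s$ is
$$\Phi(t,s)=\int_{-\infty}^s\beta_1W\,ds'+\frac{B(s)}{y(t)} .$$
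It satisfies $c\beta\le\p_s\Phi\le2\beta$, and $\Phi(0,\cdot)$ depends only on $Y^0$. We define $P(Y^0)$ by $\Phi(0,S^0(m))=m$ and $q^0(m)=Q_{J(\lambda X^0(m))}$. This datum is continuous in $Y^0$. It is regular, because $X^0$ is a constant times a power of $m$ near $0$. For small $\iota$, every datum within $\iota$ of it satisfies the assumptions of Proposition~\ref{pr:rate}, as well as
\begin{equation}\label{eq:init}
|\Phi(0,S^0(m))-m|\le e_0,\qquad2\int_{-\infty}^{S^0(0)}\beta<e_0 .
\end{equation}

\medskip\noindent\emph{Step 3. Comparison.}
Let $\cR[\Psi]=\p_t\Psi+\bar N(\p_s\Psi)^2/\beta-\p_s\Psi$. Equation \eqref{eq:W} reads $\p_t(\beta_1W)+\p_s[\beta_1W(\bar NW-1)]=0$. With \eqref{eq:yY}, this gives
$$\cR[\Phi]=\frac{\bar N-y}{y^2}(\beta_2-B)-\bar N\,\frac{\beta_1\beta_2}\beta\Big(W-\frac1y\Big)^2 .$$
For a function $E(s)$, we have
$$\cR[\Phi+E]=\cR[\Phi]+E'\Big(\frac{2\bar N\p_s\Phi}\beta-1+\frac{\bar NE'}\beta\Big).$$
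Here $2\bar N\p_s\Phi/\beta-1\ge\frac14$, because $\p_s\Phi/\beta$ is a convex combination of $W$ and $1/y$. With a large constant $C_1$, set
$$E_-(s)=C_1\al^2\int_{-\infty}^s|\beta_2-B|,\qquad E_+(s)=E_-(s)+C_1\int_{-\infty}^s\frac{\beta_1\beta_2}\beta,\qquad\Psi_\pm=\Phi\pm E_\pm .$$
By \eqref{eq:beta}, $E_-'/\beta=O(\al^2)$. Hence $\p_s\Psi_\pm>0$ and, by \eqref{eq:boot}, $\cR[\Psi_-]\le0\le\cR[\Psi_+]$. We claim that
\begin{equation}\label{eq:barrier}
\Psi_-(t,S(t,m))<(1+2e_0)m+2e_0,\qquad\Psi_+(t,S(t,m))>(1-2e_0)m-2e_0 .
\end{equation}
This holds at $t=0$ by \eqref{eq:init}. It holds at $m=0$ by \eqref{eq:init} too, since $S(t,0)\le S^0(0)$. Consider a first contact. It has $t,m>0$, so $X>0$. Near it, define $\bar X=\sqrt2e^{\bar S}$ by equality in the inequality concerned. Implicit differentiation gives
$$(\p_t\bar X+\bar X)\,\p_m\bar X=(1\mp2e_0)\,\rho(\bar X)\Big(\bar N-\frac{\beta\,\cR[\Psi_\pm]}{(\p_s\Psi_\pm)^2}\Big).$$
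For $\Psi_-$, we have $X\le\bar X$ up to the contact time, and $\Phi\ge2e_0$ at the contact. So $\hat\rho=\rho$ there, and the right side exceeds $(1+e_0)\bar N\hat\rho(X)\ge g$. For $\Psi_+$, we have $X\ge\bar X$, and the right side is less than $(1-e_0)\bar N\hat\rho(X)\le g$. Both cases contradict Lemma~\ref{lem:HJ}(c), and \eqref{eq:barrier} is proved.

Let $M(t,s)$ be the measure of $\{m:S(t,m)\le s\}$. Since $\Psi_\pm$ are increasing in $s$, \eqref{eq:barrier} gives
\begin{equation}\label{eq:M}
|M-\min(\Phi,1)|\le E_++4e_0 .
\end{equation}
Moreover, by \eqref{eq:beta},
$$E_+(\bar s)\le C\al^2(\sqrt\al+\al)+C\al^7|\log\al|=O(\al^{5/2}).$$

\medskip\noindent\emph{Step 4. The total activity.}
By \eqref{eq:rate}, $\bar N=(1+O(e_0))\int\hat\rho\,dM$. Define $s_2(t)$ by $\Phi(t,s_2)=1$. Then $B(s_2)=y+O(\al^3)$, so $s_2<\bar s$ and $e^{2s_2}=\Pi(y)+O(\al^3)$. Integrating by parts and using \eqref{eq:M}, then Fubini's theorem and \eqref{eq:TV}, we get
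$$\Big|\int\hat\rho\,dM-\int_{-\infty}^{s_2}\rho\,\p_s\Phi\,ds\Big|\le C\al^3+C\int_{s_0}^{\bar s}E_+'\,(1+\rho)\,ds=O(\al^{5/2}).$$
For the last bound, note that $\rho\le C$ beyond the layer. In the layer, which has width $2\al^2$, we have $E_+'\rho\le C\beta\rho\le C\al$.

It remains to integrate $\rho\,\p_s\Phi=2e^{2s}(\beta_1W+\beta_2/y)/\beta$. By \eqref{eq:West}, the part $s\le s_0$ contributes $\al(1+\al\eta U)+O(\al^3)$. Since $\int_{s_0}^{\bar s}e^{2s}\beta_1/\beta=O(\al^3)$, the rest contributes $(\Pi(y)-\al)/y+O(\al^3)$. By the choice of $\Pi$, the terms of order $\al$ cancel, and
\begin{equation}\label{eq:key}
\frac{dy}{dt}=\bar N-y=\al^2\big(\eta U-\Theta(y)+O(\sqrt\al)\big).
\end{equation}
Also, $|B(s)-e^s|\le C\sqrt\al$ for $s\le\bar s$. So \eqref{eq:barrier} gives
\begin{equation}\label{eq:Xuniform}
X(t,m)=\sqrt2\,y(t)\,m+O(\sqrt\al).
\end{equation}

\medskip\noindent\emph{Step 5. Conclusion.}
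At $t=0$, the proof of \eqref{eq:key} and \eqref{eq:Xuniform} needs only \eqref{eq:rate} and \eqref{eq:init}. So the inequalities \eqref{eq:boot} are strict initially. For small $\al$, \eqref{eq:key} and \eqref{eq:Xuniform} keep the last two strict. The first stays strict because $y$ moves towards $[N_-,N_+]$ when its distance to this interval exceeds $\om_1/2$. Hence \eqref{eq:boot} holds until $|Y|$ reaches $\bar Y$. This proves (a), and \eqref{eq:Yprime} gives $|Y'|\le2$.

Suppose that $\tau\ge\om$ and $U(\tau)\ge\om$. Then $U\ge\om/2$ on the preceding interval of length $\om/(4\|\kappa\|_{L^1})$. On this interval, \eqref{eq:key} gives $dy/d\tau\ge c/\al$ whenever $y\le N_+$. For small $\al$, it follows that $y(\tau)\ge N_+$. Thus $|\bar N-N_+|\le2\om_1$, and $|Y'-1|\le\om$ by \eqref{eq:Yprime}. The case $U\le-\om$ is symmetric. The continuity of $Y$ follows from \eqref{eq:yY} and Theorem~\ref{th:exist}.
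\end{proof}

For $m\ge\al^{1/4}$, \eqref{eq:rate} and \eqref{eq:Xuniform} give $r=2\bar Nm+O(\sqrt\al)$. As $r$ and $2\bar Nm$ are nonnegative and have the same integral, their distance in $L^1(0,1)$ is $O(\sqrt\al)$. So the output $N(\cdot,t)$ remains weakly close to the triangle $|w|/\bar N$ on $[-\sqrt2\bar N,0]$, which in \cite{PSW} is the signature of a learned signal. A nearly triangular output therefore does not show that learning has ended.

\section{A relay equation which iterates a given map}\label{sec:relay}

\begin{proposition}[Design of the kernel]\label{pr:relay}
Let $f$ be as in Theorem~\ref{th:main}, and let $0<\delta'<\frac12\dist(f(\B),\p\B)$. There are a kernel $\kappa$ as in \eqref{eq:relay}, numbers $\bar Y>1$ and $\ell>0$, an even integer $L>d+1$, an increasing sequence with $\tau^*_{j+L}=\tau_j^*+1$, and a continuous family of pasts $(Y^0_z)_{z\in\B}$, such that the following holds for all small $\om$.

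Every $\om$-solution with past $Y_z^0$ is global. The positive zeros $\tau_1<\tau_2<\cdots$ of $U$ form an infinite sequence and are simple, $U(0)>0$, and $(-1)^jU\ge\om$ on $[\tau_j+2\om,\tau_{j+1}-2\om]$. The gaps are bounded below independently of $\om$. Writing
$$\tau_j-\tau_{j-1}=\tau_j^*-\tau_{j-1}^*+\ell\Delta_j,$$
the points $z_0=z$ and $z_n=(\Delta_{nL-1},\dots,\Delta_{nL-d})$ satisfy $|z_{n+1}-f(z_n)|\le\delta'$ for all $n\ge0$.
\end{proposition}

We take a periodic solution in which each pair of switches within a period is separated by its own delay. The kernel near this delay then controls how the earlier switch acts on the later one.

\subsection{A recursion for the durations}

Let $\varphi:\R\to(-\frac\pi2,\frac\pi2)$ be the inverse of $u\mapsto u+\tan u$. It is continuous, bounded and nonconstant. For such a function, finite sums of terms $\mathsf a\,\varphi(\mathsf b\cdot z+\mathsf c)$ are dense in $C(\B)$ \cite[Theorem 2]{Ho}. So there is a map
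$$F(z)=\sum_{\nu=1}^{\nu_0}\mathsf a_\nu\,\varphi(\mathsf b_\nu\cdot z+\mathsf c_\nu),\qquad\mathsf a_\nu,\mathsf b_\nu\in\R^d,\quad\nu_0\geq1,$$
with $|F-f|\le\delta'/2$ on $\B$. Take an even $L\ge\max(6,2\nu_0+d+1)$. Given $z=(\Delta_{-1},\dots,\Delta_{-d})$, define
\begin{equation}\label{eq:rules}
\Delta_{2\nu-1}=\mathsf b_\nu\cdot z+\mathsf c_\nu,\qquad\Delta_{2\nu}=-\varphi(\Delta_{2\nu-1}),\qquad\Delta_{L-k}=-\sum_\nu(\mathsf a_\nu)_k\Delta_{2\nu},
\end{equation}
for $1\le\nu\le\nu_0$ and $1\le k\le d$. Set $\Delta_i=0$ for the other indices $0<i<L$, and define $\Delta_L$ by $\sum_{i=1}^L(-1)^i\Delta_i=0$. Then $(\Delta_{L-1},\dots,\Delta_{L-d})=F(z)$. Fix $C_0\ge1$ such that $|\Delta_i|\le C_0-1$ for $1\le i\le L$ and $z\in\B$.

We rewrite these rules as equations for switching times. Let $(\theta_j)$ and $(\zeta_j)$ satisfy
\begin{equation}\label{eq:thetazeta}
\theta_j-\theta_{j-1}=\Delta_j,\qquad\zeta_j-\zeta_{j-1}=-(-1)^j\Delta_j .
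\end{equation}
For $1\le i\le L$, consider
\begin{equation}\label{eq:Fi}
F_i(v)=v-\theta_{i-1}-(-1)^i\zeta_{i-1}+\sum_{j=i-L+1}^{i-1}K_{ij}(v-\theta_j).
\end{equation}
There are smooth, globally Lipschitz functions $K_{ij}$ such that $F_i'\ge1$ and such that, when $\zeta_0=0$, the equations $F_i(\theta_i)=0$ are exactly our rules.

Indeed, $\Delta_j=(v-\theta_{j-1})-(v-\theta_j)$. So affine functions $K_{ij}$, whose slopes sum to zero, produce any affine function of $\Delta_{i-L+2},\dots,\Delta_{i-1}$. For $i<L$, we use this to cancel the term $\zeta_{i-1}=-\sum_{j=1}^{i-1}(-1)^j\Delta_j$ and to impose the affine rules. The bound on $L$ puts all the indices in the allowed range. For $i=2\nu$, we also add $\arctan$ to $K_{i,i-2}$. The equation becomes $\Delta_i+\arctan(\Delta_i+\Delta_{i-1})=0$, which is the second rule. For $i=L$, we take all $K_{Lj}=0$, so that
\begin{equation}\label{eq:reset}
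F_L(\theta_L)=-\zeta_L ,
\end{equation}
whatever the value of $\zeta_0$. We extend the family by $K_{i+L,j+L}=K_{ij}$.

\subsection{Construction of the kernel}

A \emph{zigzag} with corners $(\tau_j)$ is a continuous function with slope $(-1)^j$ on $(\tau_j,\tau_{j+1})$. We choose an increasing sequence with $\tau_{j+L}^*=\tau_j^*+1$ such that:
\begin{enumerate}
\item $\sum_{j=0}^{L-1}(-1)^j(\tau_{j+1}^*-\tau_j^*)=0$;
\item the differences $\tau_i^*-\tau_j^*$, for $0\le i\ne j<L$, are distinct modulo $1$;
\item $\sum_{j=0}^{L-1}(-1)^je^{2\pi\mathrm ik\tau_j^*}\ne0$ for $1\le k\le L/2$.
\end{enumerate}
A generic point of the hyperplane given by the first condition will do. A failure of the second is an affine relation among at most four of the $L\ge6$ variables, so it does not hold on the whole hyperplane. The sums in the third are analytic, and they are not constant there, as one sees by translating $\tau_2^*$ and $\tau_3^*$ together. After a translation, $\tau_0^*<0<\tau_1^*$.

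The function $U_0(\tau)=\pm\prod_{j=0}^{L-1}\sin\pi(\tau-\tau_j^*)$ is a $1$-periodic trigonometric polynomial of degree $L/2$, with simple zeros. We choose its sign to be $(-1)^j$ on $(\tau_j^*,\tau_{j+1}^*)$. Let $Y_*$ be the zigzag with corners $\tau_j^*$, periodic by the first condition, whose mean is minus that of $U_0$. Set $\bar Y=\max|Y_*|+2$.

By the third condition, the Fourier coefficients of $Y_*$ of orders $1,\dots,L/2$ are nonzero. So $U_0$ is the periodic convolution of $Y_*$ with a real trigonometric polynomial of mean $-1$. Multiply this polynomial by a function in $C_c^\infty(0,2)$ whose integer translates sum to $1$. We get a kernel $\kappa_0$ with
$$\int\kappa_0=-1,\qquad\kappa_0*Y_*=U_0 .$$

To a kernel $\kappa$ as in \eqref{eq:relay}, we associate $\cK(\tau)=\int(\tau'-\tau)_+\,\kappa(\tau')d\tau'$, so that $\cK''=\kappa$. Suppose that $\kappa=0$ on $[0,R_0]$. On $(-\infty,\tau_i]$, a zigzag $Y$ is the affine function which agrees with it on $[\tau_{i-1},\tau_i]$, plus $2\sum_{j<i}(-1)^j(\tau_j-\tau)_+$. Hence, for $\tau\le\tau_i+R_0$,
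\begin{equation}\label{eq:zigzag}
\kappa*Y(\tau)=-Y(\tau_{i-1})+(-1)^i\big(\tau-\tau_{i-1}+\cK(0)\big)+2\sum_{j<i}(-1)^j\cK(\tau-\tau_j).
\end{equation}

The set $\mathcal D$ of all the differences $\tau_i^*-\tau_j^*$ is discrete and periodic. Take $R_0$ less than a third of its smallest gap, and such that $\kappa_0$ is supported in $(R_0,2-R_0)$. Let $0<\ell\le R_1<R_0/2$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Near each point $\mathsf d\in\mathcal D\cap(0,2)$, we replace the function $\cK_0$ associated with $\kappa_0$ by
$$\cK(\mathsf d+u)=\big(1-\chi(u/R_1)\big)\cK_0(\mathsf d+u)+\chi(u/R_1)\Big(\cK_0(\mathsf d)+\frac\ell2K_{\mathsf d}(u/\ell)\Big).$$
Here $K_{\mathsf d}=(-1)^{i+j}K_{ij}$ if $\mathsf d=\tau_i^*-\tau_j^*$ with $0<i-j<L$, and $K_{\mathsf d}=0$ if $\mathsf d\ge1$. The second condition makes this unambiguous. Our kernel is $\kappa=\cK''$. It satisfies \eqref{eq:relay} and vanishes on $[0,R_0]$. Moreover, $|\cK-\cK_0|\le CR_1$ and $|\cK'|\le C$, with $C$ independent of $R_1$ and $\ell$.

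Consider first $U_*=\kappa*Y_*$. We have
$$U_*-U_0=2\sum_j(-1)^j(\cK-\cK_0)(\cdot-\tau_j^*)=O(R_1).$$
We fix $R_1$ so small that $Y_*'U_*\ge c>0$ at distance at least $R_0$ from the corners. For $|u|\le R_0$, formula \eqref{eq:zigzag} and $U_0(\tau_i^*)=0$ give
$$U_*(\tau_i^*+u)=\big(1-\chi(u/R_1)\big)U_0(\tau_i^*+u)+\chi(u/R_1)(-1)^i\Big(u+\ell\sum_jK_{ij}(u/\ell)\Big).$$
The last bracket has slope at least $1$ and is $O(\ell)$ at $u=0$. Therefore
\begin{equation}\label{eq:signs}
Y_*'(\tau)\,U_*(\tau)\ge c\,\dist\big(\tau,\{\tau_j^*\}\big)-C\ell,
\end{equation}
with $c,C>0$ independent of $\ell$.

Now consider a zigzag $\hat Y$ with corners $\tau_j^*+\ell\theta_j$, and values $Y_*(\tau_j^*)+\ell\zeta_j$ at these corners. The relations \eqref{eq:thetazeta} hold. Assume $\theta_0=0$ and $|\Delta_j|\le C_0$, and put $\hat U=\kappa*\hat Y$. For $1\le i\le L$, bounded $v$ and small $\ell$, formula \eqref{eq:zigzag} gives
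\begin{equation}\label{eq:core}
\hat U(\tau_i^*+\ell v)=(-1)^i\,\ell\,F_i(v).
\end{equation}

Call $\hat Y$ \emph{admissible} if, in addition, $\zeta_0=0$, $(\Delta_{-1},\dots,\Delta_{-d})\in\B$, and $\Delta_1,\dots,\Delta_L$ follow our rules. Let $\mathcal J=[0,1+\tau_1^*/2]$. For an admissible zigzag, $\hat U=U_*+O(\ell)$ on $\mathcal J$, because $\hat Y=Y_*+O(\ell)$ on bounded intervals and $\cK-\cK_0$ is uniformly Lipschitz. By \eqref{eq:signs}, $\hat Y'\hat U\ge\ell$ outside intervals $|\tau-\tau_i^*|\le C\ell$. Inside these intervals, \eqref{eq:core} applies.

We now fix $\ell$ small. Then every admissible zigzag solves \eqref{eq:relay} on $\mathcal J$, and $|\hat Y|\le\bar Y-1$ there. The zeros of $\hat U$ in $\mathcal J$ are the corners of indices $1,\dots,L$, and $|\hat U'|\ge1$ on the intervals around them. In particular, uniformly over admissible zigzags,
\begin{equation}\label{eq:small}
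\big|\{\tau\in\mathcal J:|\hat U(\tau)|\le h\}\big|\le Ch\qquad(h>0).
\end{equation}
Finally, $Y_z^0$ is the restriction to $\tau\le0$ of the admissible zigzag with $\Delta_{-k}$ equal to the $k$-th coordinate of $z$, and $\Delta_j=0$ for the other $j\le0$. It stays within $O(\ell)$ of $Y_*$, so it is a past.

\subsection{Conclusion of the proof of Proposition \ref{pr:relay}}

Constants may now depend on $\ell$. Let $Y$ be an $\om$-solution, and suppose that $|Y-\hat Y|\le E$ on $[-2,0]$ for an admissible $\hat Y$.

A bound $E'$ for $|Y-\hat Y|$ on $[-2,\tau]$ gives $|U-\hat U|+|U'-\hat U'|\le CE'$ on $[0,\tau+R_0]$. On the part of this interval inside $\mathcal J$, we then have $|Y'-\hat Y'|\le\om$, except on a set of measure $C(E'+\om)$, by \eqref{eq:small}. So $|Y-\hat Y|\le C(E'+\om)$ there. After finitely many steps,
\begin{equation}\label{eq:cycle}
|Y-\hat Y|+|U-\hat U|+|U'-\hat U'|\le C_1(E+\om)\qquad\text{on }\mathcal J .
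\end{equation}

Suppose that $E+\om$ is less than a small constant $E_*$. Then $|Y|$ does not reach $\bar Y$ on $\mathcal J$. The function $U$ has exactly $L$ zeros $\tau_1,\dots,\tau_L$ in $\mathcal J$, within $C_1(E+\om)$ of those of $\hat U$, and $|U'|\ge\frac12$ near them. Thus the true durations satisfy $|\Delta_i|\le C_0$ and
$$|(\Delta_{L-1},\dots,\Delta_{L-d})-F(\Delta_{-1},\dots,\Delta_{-d})|\le\delta'/2 .$$
In particular the new point lies in $\B$. Also, $|U|\ge\om$ at distance at least $2\om$ from its zeros. Therefore
\begin{equation}\label{eq:restore}
\int_{\mathcal J}|Y'-\sign U|\,d\tau\le C_2\om,
\end{equation}
where $C_2$ depends only on $L$, and not on $E$. This is why the error does not grow from one cycle to the next.

We argue by induction on the cycles, starting with $E=0$. At the end of a cycle, let $\tilde Y$ be the zigzag whose corners are those of the initial past and the zeros of $U$ found so far, with $\tilde Y(\tau_L)=Y(\tau_L)$. Let $\tau^\sharp=\tau_L-\tau_0^*\in\mathcal J$. By \eqref{eq:restore} for this cycle and the previous ones,
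$$|\tilde Y-Y|\le3C_2\om\qquad\text{on }[\tau_L-2,\tau^\sharp].$$
Since $U(\tau_L)=0$, we get $|\kappa*\tilde Y(\tau_L)|\le3C_2\|\kappa\|_{L^1}\om$. By \eqref{eq:core} and \eqref{eq:reset}, this quantity is $\ell|\zeta_L|$, where $\zeta_L$ is that of $\tilde Y$.

Now subtract $\ell\zeta_L$ from $\tilde Y$, move the origin of time to $\tau^\sharp$, shift the indices by $L$, and continue by our rules. The result is an admissible zigzag, and it is within
$$E=3C_2(1+\|\kappa\|_{L^1})\,\om$$
of $Y$ on $[-2,0]$. This value is the same for every cycle, and $E+\om<E_*$ for small $\om$. The induction therefore continues forever. \qed

\subsection{Conclusion of the proof of Theorem \ref{th:main}}

Apply Proposition~\ref{pr:relay} with $\delta'\le\delta/2$. Then apply Proposition~\ref{pr:reduction} with this $\kappa$ and $\bar Y$ and a small $\om$. Set $P_z=P(Y_z^0)$ and, in the original units, $N_*=\lambda N_-$.

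For a datum within $\iota$ of $P_z$, the $\om$-solution $Y$ is global. So the conclusions of Proposition~\ref{pr:reduction} hold for all times. Let $t_j$ be the time at which $\tau=\tau_j$. It is continuous in $(z,P)$, since the zeros are simple.

Assertion (ii) follows from Proposition~\ref{pr:reduction}(a). Assertion (i) follows from Proposition~\ref{pr:reduction}(b), because the gaps $\tau_{j+1}-\tau_j$ are bounded below and $\al^{-3}d\tau/dt$ lies in $[\frac13,2N_++1]$. For the same reasons,
$$\al^3(t_{j+1}-t_j)=\int_{\tau_j}^{\tau_{j+1}}\frac{d\tau}{2\bar N-1}=\frac{\tau_{j+1}-\tau_j}{2N_\pm-1}+O(\om),$$
with the sign $+$ for even $j$, and with a constant independent of $\om$ and $j$. Let $N_k=N_+$ for odd $k$ and $N_k=N_-$ for even $k$, and define
$$T_k=\frac{\tau_{L-k}^*-\tau_{L-k-1}^*}{\al^3(2N_k-1)},\qquad c_k=\frac{\al^3(2N_k-1)}{\ell}.$$
The points in (iii) then differ from those of Proposition~\ref{pr:relay} by $O(\om/\ell)$, uniformly in $n$. For $n\ge1$, the latter are at distance at least $\delta'$ from $\p\B$. Since $f$ is uniformly continuous, (iii) holds for small $\om$. \qed

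\section{Conclusions and perspectives}

In the mass variable, the inhibitory learning equation of \cite{PSW} is a Hamilton--Jacobi equation coupled to a family of linear Fokker--Planck equations, and it is globally well posed. With a suitable static input and slow learning, it follows any prescribed map of a ball into its interior, up to a small error per step. There is therefore no convergence theorem valid for all smooth bounded inputs, and no bound, uniform in the input, on the number of robust rhythms that the weights can sustain.

The result has limits. Our inputs have several scales and are not monotone, so nothing is claimed about the Gaussian inputs simulated in \cite{PSW}. The input, the bound on $\e$ and the open set of data depend on $f$, $\delta$ and $\Lambda$. The activity is low, although its relative variations are large. The orbit is carried by small relative changes of the durations, and we obtain neither an exact conjugacy nor exactly periodic solutions.

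It would be interesting to know whether a single bump in the input is enough to prevent convergence, and whether the same behaviors occur when $\e$ is of order one. For excitatory weights, the upper bound on the current used in Section~\ref{sec:exist} is lost, and the Cauchy problem itself needs another argument.

\end{document}
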